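# Exponential Smoothing for Off-Policy Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy testing uses logged bandit data to decide whether a reward model is wrong where a target policy acts, or whether a deployed policy can be improved at all. We determine the smallest detectable effect for both questions, up to universal constants. The results hold for every sample size and every known context distribution on a finite set, and the propensities may be arbitrarily small. Our tests weight polynomial statistics by fractional powers of the propensities. With $d$ equally likely contexts and two equally logged actions, detecting a small achievable gain $\epsilon$ takes $\Theta(d/(\epsilon^2\log^3 d))$ samples. This compares with $d/(\epsilon^2\log d)$ for tests that estimate the gain, and with $d/\epsilon^2$ for learning a policy that realizes it.

## 1. Introduction

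A bandit log records the contexts that a system met, the actions it drew and the rewards it received. Such logs are used to evaluate a policy (Wang et al., 2017; Ma et al., 2022) and to learn a better one (Aouali et al., 2023; Gabbianelli et al., 2024). Two decisions often come first. Can the available reward model be trusted on the actions of a new policy? Is there anything to gain over the policy already deployed? The second question is studied in clinical trials under the name of qualitative interactions (Gail and Simon, 1985).

To our knowledge, the sharp rate was open for both. Instance-optimal goodness-of-fit theory for counts (Valiant and Valiant, 2017; Chhor and Carpentier, 2022) covers an exact model whose error is measured under the logging policy itself. For the second question, positivity testing is known to be as hard as estimation up to logarithmic factors (Juditsky and Nemirovski, 2002). Those factors are the entire difference between testing and learning. We determine both rates instance by instance. Our tests resemble the *exponential smoothing* of Aouali et al. (2023): they divide by a fractional power of the propensity, accept a bias that is known in closed form, and control the remainder through second moments.

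Section 2 defines the problems, and Section 3 shows why a fractional power is the right weight. Section 4 gives the theorems and the tests. Section 5 interprets them and outlines the argument. Appendix A reviews earlier work, and Appendices B and C contain the proofs.

## 2. Background

Let $\mathcal X$ be a set of $d$ contexts, and let the actions be $0,1,\dots,K$. The log consists of $n$ independent triples $(x,a,y)$. Here $x\sim\nu$, $a\sim\pi_0(\cdot|x)$, and the reward $y\in[0,1]$ has unknown mean $r(x,a)$. Both $\nu$ and $\pi_0$ are known and positive, with no lower bound assumed. A *cell* is a pair $z=(x,a)$, and its expected number of visits is
$$N(z)=n\,\nu(x)\,\pi_0(a|x).$$
We drop the argument $z$ when it is clear.

**Testing a model.** A model assigns to each cell an interval $I=[u-2h,u]\subseteq[0,3/4]$. It is *exact* if $h\equiv0$. The cap $3/4$ is no restriction for intervals of length at most $1/2$, because $y$ can be replaced by $1-y$ in any cell. Given a target policy $\pi$, put $q(z)=\nu(x)\pi(a|x)$ and discard the cells with $q=0$. The error of the model is
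$$\Delta_{\rm mod}(r)=\sum_z q(z)\,\operatorname{dist}\big(r(z),I(z)\big).$$

**Testing for an improvement.** In each context, call $0$ the action of the deployed deterministic policy. The gain of the best policy over it is
$$\Delta_{\rm imp}(r)=\sum_x\nu(x)\max_{0\le a\le K}\big(r(x,a)-r(x,0)\big).$$

The *critical radius* is the infimum of those $\epsilon$ for which some test separates $\Delta=0$ from $\Delta\ge\epsilon$ with both worst-case error probabilities at most $1/3$. We write $\epsilon_n^{\rm mod}$ and $\epsilon_n^{\rm imp}$ for the two radii. The worst case is over reward distributions only, so the radii depend on $\nu$, $\pi_0$ and the hypothesis tested.

Random rounding makes rewards binary without changing their means. We also describe the tests for a sample of size $\operatorname{Poi}(n)$, which Appendix C.1 justifies. The numbers of successes $X(z)\sim\operatorname{Poi}(Nr)$ and the numbers of failures are then all independent.

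Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. Exponential Smoothing

Inverse propensity scoring is linear in the rewards, which makes it a poor basis for these tests. Suppose that an exact model is too high by $\epsilon$ on a random half of the cells and too low by $\epsilon$ on the rest. Its error is $\epsilon$, yet on average no linear statistic changes its mean. We therefore square the residuals.

Write $w=q/N$, $b=Nu$ and $\delta=N(r-u)$, so that $nw$ is the importance weight. For weights $\beta(z)>0$, consider
$$S_\beta=\sum_z\beta\,\big((X-b)^2-X\big).$$
For an exact model, the Cauchy–Schwarz inequality and a direct computation give
$$\mathbb E S_\beta=\sum_z\beta\delta^2\ge\frac{\Delta_{\rm mod}^2}{\sum_z w^2/\beta},\qquad \operatorname{Var}_{r=u}S_\beta=2\sum_z\beta^2b^2 .$$
The ratio of this signal to the null standard deviation is largest when $(\sum w^2/\beta)(\sum\beta^2b^2)^{1/2}$ is smallest. By Hölder's inequality, the minimizer is unique up to scale:
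$$\beta\ \propto\ \Big(\frac wb\Big)^{2/3}\ \propto\ \Big(\frac{\pi}{\nu u}\Big)^{2/3}\frac1{\pi_0^{2\alpha}},\qquad \alpha=\frac23. \tag{1}$$
Each factor of the squared residual is thus divided by $\pi_0^{2/3}$. This is exponential smoothing, with an exponent that the problem itself selects.

Squares do not suffice for wide intervals. A poor action has a large squared advantage but gives no evidence of an improvement. We need a polynomial that stays in $[-1,1]$ on the null interval and rises steeply outside it. If such a polynomial receives weight $f$, a cell that obeys the null shifts the mean by at most $f$, so the total bias is again explicit. On well-visited cells the right choices will be a weight $f\propto\pi_0^{-1/2}$ and a degree proportional to $\pi_0^{1/4}$.

## 4. Minimax Analysis for Off-Policy Testing

### 4.1 Elements of Polynomial Estimation

Let $X_i\sim\operatorname{Poi}(\mu_i)$, $i=1,2$, be independent. For known real numbers $p_0,p_1,p_2$, define
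$$\theta=p_0+p_1\mu_1+p_2\mu_2,\qquad Y=p_0+p_1X_1+p_2X_2,\qquad \sigma^2=p_1^2\mu_1+p_2^2\mu_2 .$$
Any polynomial $P(\theta)$ has an unbiased estimator $\hat P$, obtained by replacing powers of $\mu_i$ with falling factorials of $X_i$. If $Z$ is a standard complex Gaussian, then (Appendix B)
$$\mathbb E\hat P^2=\sum_{i\ge0}\frac{\sigma^{2i}}{i!}P^{(i)}(\theta)^2=\mathbb E\,|P(\theta+\sigma Z)|^2. \tag{2}$$

We use the Chebyshev polynomials, defined by $T_k(\cosh v)=\cosh(kv)$. They satisfy $|T_k|\le1$ on $[-1,1]$ and $T_k(1+\rho)\ge1+k^2\rho$ for $\rho\ge0$. The usable degree is governed by
$$\kappa(s,L)=\frac{L}{\log\big(1+(L/s)^{1/4}\big)},\qquad s>0,\ L\ge1 .$$
This is of order $(sL^3)^{1/4}$ when $s\ge L$, and of order $L/\log(eL/s)$ otherwise. By concavity of the logarithm, $\kappa$ is nondecreasing in both arguments, and for $A\ge1$,
$$\kappa(As,L)\le A^{1/4}\kappa(s,L),\qquad \kappa(s,AL)\le A\,\kappa(s,L). \tag{3}$$

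### 4.2 Polynomial Statistics for Logged Bandit Data

Put $\rho=(|\theta|-1)_+$. We say that $\theta$ has *precision* $s$ if $|p_1|,|p_2|\le1/s$ and $\sigma^2\le(1+\rho)/s$.

**Example 1 (an interval).** For $h>0$, let $\theta=(r-u+h)/h$, so that $\rho=\operatorname{dist}(r,I)/h$. Here $p_1=1/(Nh)$, $p_2=0$ and $\sigma^2=r/(Nh^2)$. Since $r\le u+h\rho$ and $h\le u$, the precision is $s=Nh^2/u$.

**Example 2 (an advantage).** Let $\tau=r(x,a)-r(x,0)$ and $\theta=1+2\tau$, so that $\theta\ge-1$ and $\rho=2\tau_+$. If $N(x,0)\ge N(x,a)$, the precision is $s=N(x,a)/8$.

Given a level $L\ge1$, let $D=\sqrt{L/s}+L/s$. We *flag* $\theta$ when $|Y|>1+4D$.

**Lemma 4.1.** *Let $\theta$ have precision $s$.*

1. *If $\rho=0$, it is flagged with probability at most $2e^{-8L}$.*
2. *If $\rho\ge24D$, it is flagged with probability at least $0.9$.*
3. *If $\rho\le24D$ and $0\le k\le\kappa(s,L)/300$, then $\mathbb E\hat T_k^2\le2e^L$.*

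### 4.3 Main Results

**Theorem 4.2 (testing a model).** *Let $\lambda_n$ be the unique positive solution of*
$$\sum_z\min\Big\{\Big(\frac{q^2u}{N\lambda^2}\Big)^{2/3},\ \frac{qu}{\lambda}\Big\}+\sum_z\Big(\frac q\lambda-N\Big)_+=1. \tag{4}$$
*Define*
$$f_j(z)=q\,h\,\min\Big\{1,\ \kappa\big(Nh^2/u,\ \log(ej)\big)^{-2}\Big\},$$
*with $f_j(z)=0$ if $h=0$. Then, for all $n,\nu,\pi_0,\pi$ and $I$,*
$$\epsilon_n^{\rm mod}\ \asymp\ \lambda_n+\max\sum_jf_j(z_j),$$
*where the maximum is over the orderings $z_1,z_2,\dots$ of the cells.*

**Theorem 4.3 (testing for an improvement).** *In each context, label the alternatives so that $\pi_0(1|x)\le\dots\le\pi_0(K|x)$, and assume $\pi_0(K|x)\le\pi_0(0|x)$. Define*
$$\omega_j(x)=\max_{1\le a\le K}\ \min\Big\{1,\ \frac{\log^2(ea)}{\kappa\big(N(x,a),\log(eja)\big)^2}\Big\},\qquad f_j(x)=\nu(x)\,\omega_j(x).$$
*Then*
$$\epsilon_n^{\rm imp}\ \asymp\ \max\sum_jf_j(x_j),$$
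*where the maximum is over the orderings $x_1,\dots,x_d$ of the contexts.*

The assumption in Theorem 4.3 says that the deployed action is a most frequently logged one. This covers uniform logging, as well as $\varepsilon$-greedy or softmax exploration around the deployed policy. For $K=1$ it is no restriction. In a context where it fails, exchange the two actions and replace $y$ by $1-y$.

### 4.4 Tuning the Weights and Degrees

All choices below depend only on known quantities. Order the cells, or the contexts, greedily: at step $j$, take the remaining one with the largest $f_j(\cdot)$. Denote that value by $f_j$ and put $F=\sum_jf_j$. Each $f_j(\cdot)$ is nonincreasing in $j$, so $f_1\ge f_2\ge\cdots$. Hence $jf_j\le F$, and
$$\sum_j j f_j^2\le F^2. \tag{5}$$

**The model test.** Give the cell $z_j$ the level $L=\log(ej)$. Call it *wide* if $h>0$ and $\kappa(Nh^2/u,L)\ge600$. For a wide cell use Example 1, and let $k_j$ be the largest even integer not exceeding $\kappa/300$. Any other cell belongs to the *head* if $w\le\lambda_nb$, and to the *tail* otherwise. Set
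$$S_1=\sum_{\rm head}\frac w\Gamma\big((X-b)^2-X\big),\qquad \Gamma=\max\big\{2Nh,\ (wb^2/\lambda_n)^{1/3}\big\},$$
$$S_2=\sum_{\rm tail}\min\{w,\lambda_n\}\,X,\qquad S_3=\sum_{\rm wide}f_j\,\hat T_{k_j}.$$
Reject if a wide cell is flagged or if $\max_iS_i>C_0(\lambda_n+F)$, for a universal constant $C_0$. For an exact model, $S_1$ has the weights (1).

**The improvement test.** For the pair $(x_j,a)$ use Example 2, with level $L=\log(eja)$ and degree $k_{ja}=\lfloor\kappa(N(x_j,a)/8,L)/300\rfloor$. Reject if a pair is flagged or if
$$S=\sum_jf_j\sum_{a=1}^Ka^{-2}\,\hat T_{k_{ja}}>50F .$$

## 5. Discussion

### 5.1 Interpretation and Comparison to Related Work

The special cases below are verified in Appendix C.6.

**Exact models.** If $h\equiv0$, $u>0$ and $n$ is large enough, then
$$\epsilon_n^{\rm mod}\asymp\frac1{\sqrt n}\Big(\sum_{x,a}\big(\nu(x)u(x,a)\big)^{2/3}\,\frac{\pi(a|x)^{4/3}}{\pi_0(a|x)^{2/3}}\Big)^{3/4}. \tag{6}$$
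For $\pi=\pi_0$ this is the $2/3$-norm rate of Valiant and Valiant (2017). Transferring their result to another policy through the largest importance weight can lose a polynomial factor. For example, let $\nu$ be uniform, $K=1$ and $u=1/2$, and let $\pi$ always play action $1$. Suppose this action has propensity $1/d$ in one context and $1/2$ elsewhere. The transfer gives $d^{5/4}/\sqrt n$, whereas the true radius is $d^{1/4}/\sqrt n$.

**Improvement with two actions.** Suppose $K=1$ and $N(x,1)\ge\log(ed)$ for all $x$. Sort the numbers $\sqrt{\nu(x)/(n\pi_0(1|x))}$ as $\sigma_1\ge\dots\ge\sigma_d$. Then
$$\epsilon_n^{\rm imp}\asymp\sum_{j=1}^d\frac{\sigma_j}{\log^{3/2}(ej)}. \tag{7}$$
In the uniform case, a gain $\epsilon\le c/\log^2(ed)$ therefore requires $\Theta\big(d/(\epsilon^2\log^3(ed))\big)$ samples.

The best earlier approach we know is to estimate the gain, an $\ell_1$-type functional, by polynomial approximation. That takes order $d/(\epsilon^2\log d)$ samples, which is optimal for estimation in the Gaussian and multinomial models (Cai and Low, 2011; Jiao et al., 2018). Our test saves a further factor $\log^2d$, and no test saves more.

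**Many actions and sparse logs.** Let $\nu$ and $\pi_0$ be uniform, and put $L=\log(edK)$. For every $n$,
$$\epsilon_n^{\rm imp}\asymp\min\Big\{1,\ \frac{\log^2(eK)}{L^2}\log^2\Big(1+\big(dKL/n\big)^{1/4}\Big)\Big\}. \tag{8}$$
If $K=1$ and $n=d^{1-\gamma}$ with $\gamma\in(0,1)$, the radius is of order $\gamma^2$ for large $d$. A fixed gain can thus be detected even though almost no context appears in the log.

### 5.2 Technical Challenges

Three difficulties shape the analysis. First, cells that satisfy a one-sided null can mask those that violate it. Estimators of the gain prevent this by approximating the positive part on both sides of its kink. A test only needs a polynomial that is bounded on the null. The kink then lies at an endpoint, where degree $k$ resolves distances of order $k^{-2}$ rather than $k^{-1}$.

Second, propensities can differ by many orders of magnitude, so no single degree or level suits all cells. The ordering of Section 4.4 lets the cell of rank $j$ have a second moment of order $j$, which (5) absorbs.

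Third, a sum over actions would normally cost a factor $K$. The exponential growth of $T_k$ outside $[-1,1]$ compensates for the weight $a^{-2}$ at a cost of only $\log^2(ea)$.

### 5.3 Sketch of Proof for Theorems 4.2 and 4.3

Each statistic has a mean that grows with the violation in its cells, minus an explicit bias. A very large violation raises a flag. If there is none, Lemma 4.1 and (5) bound the standard deviation of the polynomial statistics by the order of their bias. Chebyshev's inequality then gives the upper bounds.

For the lower bounds, we write the value of a polynomial just outside the null interval as a signed combination of its values at Chebyshev nodes. The positive and negative parts yield two priors with the same low-order moments. One obeys the null and the other violates it, but the resulting logs are almost identically distributed. Two simpler perturbations account for the two sums in (4).

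## 6. Conclusion

We characterized, instance by instance, how small a model error or a policy improvement can be detected from logged data. Fractional powers of the propensities are optimal weights in both problems, and detecting an improvement takes less data than learning it. The results assume finitely many contexts with a known distribution, and we have not optimized the constants. For $K\ge2$, Theorem 4.3 does not cover a deployed action that is logged less often than an alternative.

## Organization of the Supplementary Material

- Appendix A places the results and the tools in the literature.
- Appendix B proves (2) and Lemma 4.1.
- Appendix C proves Theorems 4.2 and 4.3 and the formulas of Section 5.1.

## A. Related Work

### A.1 Testing a Model

Valiant and Valiant (2017) introduced the debiased quadratic statistic with a $2/3$ power, together with a separate treatment of rare cells. Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2022) sharpened the local rates. Our statistics $S_1$ and $S_2$ follow that design. They add arbitrary importance weights and a tolerance in each cell. Random sign perturbations and weighted quadratic tests are classical in Gaussian models (Ingster and Suslina, 2003). Canonne et al. (2022) and Kania et al. (2025) study nulls that are norm balls, whereas our intervals may have a different width in every cell.

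### A.2 Testing for an Improvement

Gail and Simon (1985) and Shi et al. (2020) construct tests for qualitative treatment effects. Whitehouse et al. (2026) study asymptotic inference on the gain, and Kong et al. (2020) estimate the optimal value under linear rewards. The closest minimax result we know is that of Juditsky and Nemirovski (2002), which concerns smooth signals in white noise.

Unbiased polynomial estimators and moment-matching priors go back to Lepski et al. (1999) and Cai and Low (2011). Chebyshev polynomials are used for support size by Wu and Yang (2019), and for evaluation with unknown propensities by Ma et al. (2022). Ferreira Pinto and Harms (2025) use them to make a one-sided test cheaper than learning. We borrow these tools. The new elements are the choice of degrees and weights by rank, and the matching instance-wise rates.

## B. Bias and Variance Trade-Off

**Proof of (2).** For $X\sim\operatorname{Poi}(\mu)$, the function $(1+t)^X$ generates the falling factorials, and $\mathbb E(1+t)^X=e^{\mu t}$. Moreover,
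$$\mathbb E\big[(1+t)^X(1+t')^X\big]=e^{\mu(t+t'+tt')}=\sum_i\frac{\mu^i}{i!}\,\big(\partial_\mu^ie^{\mu t}\big)\big(\partial_\mu^ie^{\mu t'}\big).$$
Comparing coefficients gives $\mathbb E\hat P\hat Q=\sum_i\mu^iP^{(i)}(\mu)Q^{(i)}(\mu)/i!$ for polynomials in $\mu$. This identity tensorizes over independent counts, and the binomial theorem gives the first equality in (2). The second follows from Taylor's formula and $\mathbb E Z^i\bar Z^l=i!\,\mathbf 1\{i=l\}$. ∎

**Proof of Lemma 4.1.** Since $L/s\le\min\{D,D^2\}$,
$$\sigma^2\le(D^2+\rho D)/L. \tag{9}$$

*Part 1.* Bernstein's inequality for Poisson variables gives $|Y-\theta|\le\sqrt{2\sigma^2t}+t/(3s)$ with probability at least $1-2e^{-t}$. For $t=8L$ and $\sigma^2\le1/s$, this bound is at most $4D$.

*Part 2.* Without a flag, $|Y-\theta|\ge\rho-4D$. By (9) and Chebyshev's inequality, this has probability at most $(D^2+\rho D)/(\rho-4D)^2\le25/400$.

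*Part 3.* Let $g(t)=\operatorname{arccosh}(1+t)$. Suppose that $\zeta\in\mathbb C$ lies within distance $t$ of $[-1,1]$, and write $\zeta=\cosh v$ with $\operatorname{Re}v\ge0$. Then
$$2\cosh(\operatorname{Re}v)=|\zeta-1|+|\zeta+1|\le2+2t,$$
so $|T_k(\zeta)|\le e^{kg(t)}$.

Put $\xi=(L/s)^{1/4}$, so that $D=\xi^2+\xi^4$. We have
$$e^{g(D)}\le1+2D+\sqrt{2D}\le(1+\xi)^5,$$
and therefore $kg(D)\le L/60$.

By (9), the point $\theta+\sigma Z$ lies within distance $D(24+5|Z|/\sqrt L)$ of $[-1,1]$. The function $g$ is concave and vanishes at zero. Hence
$$\log|T_k(\theta+\sigma Z)|^2\le\frac L{30}\Big(24+\frac{5|Z|}{\sqrt L}\Big)\le L+\frac{|Z|^2}2 .$$
Now apply (2) and $\mathbb Ee^{|Z|^2/2}=2$. ∎

## C. Proofs for Off-Policy Testing

### C.1 Reductions

Let $\Psi_n(\lambda)$ be the left side of (4). It is continuous, strictly decreasing where positive, and has limits $\infty$ and $0$. Thus $\lambda_n$ is well defined.

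For $A\ge1$, a termwise comparison gives $\Psi_{An}(\lambda)\le\Psi_n(\lambda)\le\Psi_{An}(\lambda/A)$, so $\lambda_n/A\le\lambda_{An}\le\lambda_n$. Together with (3), this shows that multiplying $n$ by a constant changes both claimed rates by at most a constant factor.

It therefore suffices to prove two statements for Poisson sample sizes.

- **Upper bounds with errors at most $0.2$.** A sample of size $\operatorname{Poi}(n/10)$ can be extracted from $n$ observations, except with probability at most $0.1$.
- **Lower bounds against errors at most $0.05$.** By majority vote, a test with errors $1/3$ on $n$ observations yields a test with errors $0.05$ on $\operatorname{Poi}(Cn)$ observations.

For the lower bounds we take Bernoulli rewards, so the success and failure counts are sufficient. We use the following criterion.

**(★)** Suppose that one prior on $r$ is supported on $\{\Delta=0\}$ and another gives $\{\Delta\ge\epsilon\}$ probability at least $0.15$. If the induced laws of the counts are within $0.05$ in total variation, then no test at radius $\epsilon$ has errors at most $0.05$.

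Indeed, the rejection probabilities under the two priors would differ by at least $0.15\cdot0.95-0.05>0.05$.

We also use a consequence of Markov's inequality. If $f_j\ge0$ and the events $A_j$ have probability at least $0.3$, then
$$\mathbb P\Big(\sum_jf_j\mathbf 1_{A_j}\ge0.15\sum_jf_j\Big)\ge0.15. \tag{10}$$

### C.2 Upper Bound in Theorem 4.2

Write $\lambda=\lambda_n$ and $\epsilon=\lambda+F$. Let $\Delta_1,\Delta_2,\Delta_3$ be the contributions to $\Delta_{\rm mod}$ of the head, tail and wide cells.

The minimum in (4) equals $(w\sqrt b/\lambda)^{4/3}$ if $w\le\lambda b$, and $wb/\lambda$ otherwise. Thus
$$\sum_{\rm head}\big(w\sqrt b/\lambda\big)^{4/3}\le1,\qquad \sum_{\rm tail}\big(wb+(w-\lambda)_+N\big)\le\lambda. \tag{11}$$

**Head.** Put $\beta=w/\Gamma$ and $M=\mathbb ES_1=\sum\beta\delta^2$. A cell $z_j$ that is not wide has $qh\le600^2f_j$. Hence, by (11),
$$\sum_{\rm head}w\Gamma\le2\sum_{\rm head}qh+\lambda\sum_{\rm head}\big(w\sqrt b/\lambda\big)^{4/3}\le C\epsilon .$$
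Under the null $|\delta|\le\Gamma$, so $M\le C\epsilon$. In general $\delta^2/\Gamma\ge2|\delta|-\Gamma$, so $M\ge2\Delta_1-C\epsilon$.

Next, $\beta\le\lambda(w/(\lambda b))^{2/3}$. This gives $\beta\le\lambda$ and, by (11), $\sum\beta^2b^2\le\lambda^2$. In particular $\beta b\le\lambda$. With $\mu=b+\delta$, formula (2) yields
$$\operatorname{Var}S_1=\sum\beta^2\big(2\mu^2+4\mu\delta^2\big)\le4\sum\beta^2\big(b^2+\delta^2+b\delta^2+|\delta|^3\big)\le4\lambda^2+8\lambda M+4\lambda^{1/2}M^{3/2}.$$

**Tail.** We have $\operatorname{Var}S_2\le\lambda\,\mathbb ES_2$. Under the null, $\mathbb ES_2\le\lambda$ by (11). In general,
$$q\operatorname{dist}(r,I)\le wNr+wb\le\min\{w,\lambda\}Nr+(w-\lambda)_+N+wb .$$
Summing and using (11) gives $\mathbb ES_2\ge\Delta_2-\lambda$.

**Wide cells.** Under the null, $\mathbb ES_3\le F$. Since $k_j$ is even, $T_{k_j}(\theta)\ge k_j^2\rho-1$ for every real $\theta$. Also $k_j\ge\kappa/600$ and $f_j=qh/\kappa^2$. Therefore
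$$\mathbb ES_3\ge600^{-2}\Delta_3-F .$$
If every wide cell has $\rho\le24D$, then Lemma 4.1 and (5) give $\operatorname{Var}S_3\le2eF^2$.

**Errors.** Under the null, a flag has probability at most $2\sum_j(ej)^{-8}<0.001$. All three statistics have mean and standard deviation at most $C\epsilon$. For $C_0$ large enough, the test rejects with probability at most $0.2$.

Now let $\Delta_{\rm mod}\ge A\epsilon$. If some wide cell has $\rho>24D$, it is flagged with probability at least $0.9$. Otherwise, choose $i$ with $\Delta_i\ge A\epsilon/3$. For large $A$, the bounds above give $\mathbb ES_i\ge cA\epsilon$ and $\operatorname{Var}S_i\le CA^{-1/2}(\mathbb ES_i)^2$. By Chebyshev's inequality, a sufficiently large universal $A$ makes the rejection probability at least $0.9$. ∎

### C.3 Upper Bound in Theorem 4.3

Suppose that every pair has $\rho\le24D$. By Lemma 4.1 and the triangle inequality, the inner sum for $x_j$ has $L^2$ norm at most
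$$\sum_aa^{-2}\sqrt{2eja}\le7\sqrt j .$$
Different contexts are independent, so (5) gives $\operatorname{Var}S\le49F^2$.

Under the null, $\mathbb ES\le2F$. The test then rejects with probability at most
$$2\sum_{j,a}(eja)^{-8}+49/48^2<0.2 .$$

We next bound the mean from below. Fix $x_j$, put $\omega=\omega_j(x_j)$, and let $\tau\in[0,1]$ be the largest advantage at $x_j$. We claim that there is a universal $C_1$ such that, if $\tau\ge C_1\omega$ and action $a$ attains $\tau$,
$$a^{-2}\,T_{k_{ja}}(1+2\tau)\ge\tau/\omega. \tag{12}$$

Take $C_1\ge600^2$. Then $\omega\le600^{-2}$, so the definition of $\omega$ gives
$$\kappa\big(N(x_j,a),\log(eja)\big)\ge\log(ea)/\sqrt\omega .$$
By (3), the number rounded down in $k_{ja}$ is at least $\log(ea)/(600\sqrt\omega)\ge1$. Thus $k_{ja}\ge\log(ea)/(1200\sqrt\omega)$.

Put $t=\sqrt{\tau/\omega}$. Since $\operatorname{arccosh}(1+2\tau)\ge\sqrt\tau$ on $[0,1]$,
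$$T_{k_{ja}}(1+2\tau)\ge\tfrac12(ea)^{t/1200}.$$
This exceeds $a^2t^2$ for all $a\ge1$ once $t$ exceeds a universal constant, which proves (12).

Every term satisfies $T_k(\theta)\ge-1$, because $\theta\ge-1$. So, whether or not $\tau\ge C_1\omega$, the inner sum has mean at least $\tau/\omega-C_1-2$. Multiplying by $f_j=\nu(x_j)\omega$ and summing gives
$$\mathbb ES\ge\Delta_{\rm imp}-(C_1+2)F .$$

Let $\Delta_{\rm imp}\ge(C_1+102)F$. If some pair has $\rho>24D$, it is flagged with probability at least $0.9$. Otherwise $\mathbb P(S\le50F)\le49/50^2$. ∎

### C.4 Priors with Matching Moments

Consider the success and failure counts of one cell. Let $\Lambda_r$ be their likelihood ratio under mean $r$ against mean $u\in(0,1)$. The Poisson generating function gives
$$\mathbb E_u[\Lambda_r\Lambda_{r'}]=\exp\Big(\frac{N(r-u)(r'-u)}{u(1-u)}\Big). \tag{13}$$

**Lemma C.1.** *Let $0<2h\le u\le3/4$, $s=Nh^2/u$ and $1\le\ell\le L$. There are priors $G_0$ on $[u-2h,u]$ and $G_1$ on $[0,1]$ such that the induced laws of the counts are within $e^{-8L}$ in total variation, and*
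$$G_1\Big(r\ge u+c\,h\min\big\{1,\ \ell^2/\kappa(s,L)^2\big\}\Big)\ge e^{-\ell}.$$

*Proof.* Set
$$B=\max\{1,L/s\},\qquad h'=h\min\{1,\sqrt{L/s}\},\qquad k=\big\lceil\max\{\ell,\ 144L/\log(eB)\}\big\rceil .$$
Note that $Nh'^2/u=L/B$.

*Construction.* Let $t_i=\cos(i\pi/k)$ for $0\le i\le k$, and let $t_*=\cosh(\ell/k)<1.55$. Lagrange interpolation gives coefficients $v_i$ such that $P(t_*)=\sum_iv_iP(t_i)$ for every polynomial of degree at most $k$. The sign of $v_i$ is $(-1)^i=T_k(t_i)$. Taking $P=1$ and $P=T_k$ yields $\sum v_i=1$ and $\sum|v_i|=\cosh\ell$.

Consequently, the measures
$$\sum_{v_i>0}v_i\,\delta_{t_i}\qquad\text{and}\qquad\delta_{t_*}+\sum_{v_i<0}|v_i|\,\delta_{t_i}$$
have the same moments up to order $k$. Their common mass is $(1+\cosh\ell)/2\le e^\ell$. Normalize them and apply the map $t\mapsto u+h'(t-1)$ to obtain $G_0$ and $G_1$. Their supports are as required, since $u+0.55h'<1$.

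*Total variation.* Under both priors $|r-u|\le2h'$. Put $\eta=4Nh'^2/(u(1-u))\le16L/B$. Since $\log(eB)\le2\sqrt B$,
$$\frac{k}{e\eta}\ge\frac{9B}{e\log(eB)}\ge\sqrt{eB}.$$
Expand the exponential in (13) and use the matched moments. The Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}^2\le\mathbb E_u\Big(\int\Lambda_r\,d(G_1-G_0)\Big)^2\le4\sum_{i>k}\frac{\eta^i}{i!}\le4\Big(\frac{e\eta}k\Big)^k .$$
Hence $\mathrm{TV}\le(eB)^{-k/4}\le e^{-36L}$.

*Violation.* The image of $t_*$ has mass at least $e^{-\ell}$ under $G_1$. It exceeds $u$ by at least
$$\frac{h'\ell^2}{2k^2}\ge c\,h'\min\Big\{1,\ \frac{\ell^2\log^2(eB)}{L^2}\Big\}.$$
If $s\le L$, then $h'=h$ and $\log(eB)/L\ge1/\kappa(s,L)$, which gives the claim. If $s>L$, the right side equals $c\,h\,\ell^2L^{-2}\sqrt{L/s}$. This is at least $c\,h\,\ell^2/\kappa(s,L)^2$, because $\log(1+\xi)\le\xi$. ∎

### C.5 Lower Bounds

**Theorem 4.2, the ordered sum.** Fix any ordering. For each $z_j$ with $h>0$, apply Lemma C.1 with $\ell=1$ and $L=\log(ej)$. Draw these cells independently, and set $r=u$ on the others.

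The product of the priors $G_0$ obeys the null. The total variation is at most $\sum_j(ej)^{-8}<0.05$. Under the other product, cell $z_j$ contributes at least $cf_j(z_j)$ to $\Delta_{\rm mod}$ with probability at least $1/e>0.3$. Now (10) and (★) give the lower bound $c\sum_jf_j(z_j)$.

**Theorem 4.2, the term $\lambda=\lambda_n$.** Use $r=u$ as the null. At least one of the two sums in (4) is $1/2$ or more.

Suppose it is the first, and call its terms $\psi$. Define
$$\gamma=\lambda\psi/w=\min\big\{(wb^2/\lambda)^{1/3},\ b\big\}.$$
Draw $r=u\pm\gamma/(8N)$ with independent fair signs. These values lie in $[0,1]$. On cells with $b>0$ we have $\gamma^4/b^2\le\gamma w/\lambda=\psi$. By (13),
$$1+\chi^2\le\prod_{b>0}\cosh\Big(\frac{\gamma^2}{16b}\Big)\le\exp\Big(\frac1{512}\sum\psi\Big)\le e^{1/512}.$$
The total variation is therefore below $0.05$.

Moreover, $\sum w\gamma\ge\lambda/2$. By symmetry, the positive signs carry at least half of this sum with probability at least $1/2$. On that event $\Delta_{\rm mod}\ge\lambda/32$, so (★) applies.

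Suppose instead that the second sum is at least $1/2$. Let $U=\{z:w>\lambda\}$ and $N_U=\sum_UN$. Then $\sum_Uq\ge\lambda(1/2+N_U)$. Raise $r$ from $u$ to $u+t$ on $U$, where $t=1/(10+20N_U)$. This gives $\Delta_{\rm mod}\ge\lambda/20$. The two logs can be coupled so that the expected number of differing rewards is $tN_U\le0.05$. Again (★) applies.

The larger of the two lower bounds is at least half their sum, which completes Theorem 4.2. ∎

**Theorem 4.3.** Fix any ordering, and let $a_j$ attain the maximum in $\omega_j(x_j)$. Apply Lemma C.1 with
$$u=\tfrac12,\qquad h=\tfrac14,\qquad N=N(x_j,a_j),\qquad \ell=\log(ea_j),\qquad L=\log(eja_j).$$
Draw $r(x_j,1),\dots,r(x_j,a_j)$ independently, from $G_0$ under the first prior and from $G_1$ under the second. Do this independently across contexts, and set all other means to $1/2$. The first prior obeys the null.

The actions $a\le a_j$ have at most $N(x_j,a_j)$ expected visits. Their counts can be generated by thinning, so the total variation bound of the lemma applies to each of them. The overall total variation is at most $\sum_ja_j(eja_j)^{-8}<0.05$.

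Here $s=N/8$, so $\kappa(s,L)\le\kappa(N,L)$. Under the second prior, some action at $x_j$ thus has advantage at least $c\,\omega_j(x_j)$ with probability at least
$$1-\Big(1-\frac1{ea_j}\Big)^{a_j}\ge1-e^{-1/e}>0.3 .$$
Applying (10) and (★) completes the proof. ∎

### C.6 The Special Cases of Section 5.1

For (6), let $\lambda$ be its right side. Then $\lambda$ scales as $n^{-1/2}$, $w$ as $n^{-1}$ and $b$ as $n$. For large $n$, every cell has $w\le\lambda\min\{1,b\}$, and this $\lambda$ solves (4).

For (7), use $\kappa(N,L)^2\asymp\sqrt{NL^3}$, valid for $N\ge L$, and the rearrangement inequality.

For (8), all cells have the same $N\asymp n/(dK)$. The ratio $\log(ea)/\kappa(N,\log(eja))$ increases with $a$, so the maximum in $\omega_j$ is attained at $a=K$. By (3),
$$\omega_d\le\omega_j\le\omega_d\,\frac{\log^2(ed)}{\log^2(ej)}.$$
Splitting the sum at $j=\sqrt d$ shows that $d^{-1}\sum_j\omega_j\asymp\omega_d$, which is (8). Finally, if $K=1$ and $n=d^{1-\gamma}$, then $L^{-1}\log(1+(dL/n)^{1/4})\to\gamma/4$ as $d\to\infty$. ∎
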